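\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ge}{\mathcal{G}_{\rm e}}
\newcommand{\Gh}{\widehat{\mathcal{G}}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Te}{T_{\rm e}}
\newcommand{\Tc}{T_{\rm c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\uh}{\widehat{\mathbf{u}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\oprocend}{\hfill$\square$}

\begin{document}
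\title{\bf On the Minimax Limits of Direct and Indirect\\ Data-Driven Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We determine when a direct design can outperform every indirect design in a basic problem of data-driven predictive control. The task is unconstrained finite-horizon quadratic tracking from rest, with identity weights. The system is stochastic, linear and time-invariant, with $m$ inputs, $p$ outputs, arbitrary order, and fixed bounds on its gain and noise covariance. The data are $N$ independent white-noise experiments, each twice as long as the horizon. We prove that, for every horizon, the smallest worst-case expected suboptimality gap is of order $\min\{1, m/N + mp/N^2\}$, and that an explicit direct design attains it. For indirect designs, which apply certainty equivalence to a model identified by any method that does not use the reference, the optimal order is $\min\{1, m/N + p^2/N^2\}$. The same limit binds Bayesian designs and data-enabled predictive control with any convex regularizer, provided that the prior or regularizer does not depend on the reference. Identification therefore costs at most a constant factor when $p \le m$. When $p \gg m$, a small fixed gap takes order $\sqrt{mp}$ experiments with direct control and order $p$ with indirect control. If the experiments are only as long as the horizon, these sample complexities hold up to a factor logarithmic in the horizon.
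\end{abstract}

\section{Introduction}
Direct data-driven control computes inputs from recorded trajectories, whereas indirect control identifies a model and then treats it as exact. A basic question about the direct approach is whether anything can be gained by skipping the model. Krishnan and Pasqualetti~\cite{KP} compared one predictive design of each kind, and found the indirect one better on small datasets and the direct one better on large datasets. A different identification method, or a different direct method, could change this outcome, and they left open a comparison that does not depend on the techniques chosen. This paper gives such a comparison in the minimax sense.

As in~\cite{KP}, the plant is a stochastic linear time-invariant (LTI) system started from rest:
\begin{align} \label{eq:sys}
 x_{t+1} = A x_t + B u_t + w_t, \quad y_t = C x_t, \quad x_0 = 0,
\end{align}
with $x_t \in \real^n$, $u_t \in \real^m$, $y_t \in \real^p$ and i.i.d.\ noise $w_t \sim \mathcal{N}(0,\Omega_{\rm w})$. Given a reference $\br \in \real^{pT}$, the task is to choose the sequence $\bu = (u_0,\ldots,u_{T-1})$ that solves:
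\begin{align} \label{eq:task}
 \min_{\bu}~ \E\left[F(\bu,\by)\right], \quad F(\bu,\by) = \|\bu\|^2 + \|\by - \br\|^2,
\end{align}
where $\by = (y_1,\ldots,y_T)$. We call $\br$ a \emph{set point} if it is constant in time. The order $n$ and the matrices $A,B,C,\Omega_{\rm w}$ are unknown. The dataset $D = (U,Y)$ has as its columns the inputs and outputs of $N$ independent experiments of length $\Te$, with $T \le \Te \le 2T$. Each starts from rest and is driven by i.i.d.\ $\mathcal{N}(0,I)$ inputs. The study~\cite{KP} takes $\Te = T$ and set points, and uses the identity weights of~\eqref{eq:task} in its simulations.

An indirect design must summarize the dataset in a model that can serve any reference. A direct design is under no such obligation. We ask what this obligation costs when the best design of each kind is used.

\textbf{Contributions.}
Our main result determines, up to constant factors, the number of experiments needed for an expected suboptimality gap of at most $\epsilon$, in the worst case over unit references and over systems with bounded gain and noise level $\sigma$. For $\Te = 2T$, $\sigma \ge 1$ and small $\epsilon$:
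\begin{align*}
 N_{\rm direct} &\asymp \sigma^2 \left( \frac{m}{\epsilon} + \frac{\sqrt{mp}}{\sqrt{\epsilon}} \right), \\
 N_{\rm indirect} &\asymp \sigma^2 \left( \frac{m}{\epsilon} + \frac{p}{\sqrt{\epsilon}} \right).
\end{align*}
Neither quantity depends on the horizon or the order, and both are attained by explicit designs. In particular, a system with few inputs and many outputs can be controlled almost optimally from a dataset that is too small for every identification method.

We prove three further results. First, the indirect limit also applies to every design that adds a reference-independent convex penalty to the cost. This includes regularized data-enabled predictive control (DeePC), although it is usually regarded as direct. Second, the need for order $\sigma^2 p$ experiments already arises for a single integrator with noisy outputs tracking a set point, and it extends to min-max robust designs. Third, with a short control horizon the separation is unbounded even for single-input single-output systems.

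\textbf{Related work.}
DeePC was introduced in~\cite{CLD}. Several works relate it to indirect methods through equivalences and relaxations~\cite{FL,DCM,MBBS}, and~\cite{CFBF} places both approaches in a Bayesian framework. Statistical comparisons of particular methods appear in~\cite{KP}, in~\cite{TR} for the linear quadratic regulator, and in~\cite{SLPM} for single-step and multi-step predictors. For a fixed, fully observed system and a sufficiently large dataset, certainty equivalence is instance-optimal~\cite{WSJ}. Lower bounds that hold for all designs are obtained in~\cite{LTMML} for LQG control and in~\cite{He1,He2} for feedforward, linear quadratic and predictive control. The closest of these to our problem is~\cite{He2}, which derives Cram\'er--Rao-type bounds and compares them numerically with direct and indirect designs on scalar systems. Since such bounds apply equally to both approaches, they do not separate them. It is also known that data may determine a controller without determining the model~\cite{vW,WP,LJ}. To our knowledge, neither the two rates above nor an unbounded separation from all identification methods has been established for this task.

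Several of our tools come from elsewhere. Quadratic functionals can be easier to estimate than the underlying parameter~\cite{BR,KV}, and the threshold $\sqrt{mp}$ occurs in the estimation of singular vectors of rectangular matrices~\cite{CZ}. Multiplying independent estimates to remove a bias is the idea behind split-sample instrumental variables~\cite{AK} and double sampling in reinforcement learning~\cite{Baird}. The use of time reversal to transpose a Toeplitz matrix is familiar from gain estimation~\cite{WSH}. Results in a similar spirit, for different problems, are the gaps between two-stage and end-to-end learning in~\cite{CHLL} and the barriers for convex penalties in regression in~\cite{CM}.

\section{Data-driven control design}
In this section we define the performance measure and the classes of designs, and then obtain upper and lower bounds for each approach.

Let $G_k = CA^kB$. Let $\G$ and $\Ge$ be the lower block-triangular Toeplitz matrices of these Markov parameters over the horizons $T$ and $\Te$. Each experiment satisfies $\by^{(i)} = \Ge \bu^{(i)} + \bv^{(i)}$, where $\bv^{(i)}$ is centered Gaussian and independent of $\bu^{(i)}$. The noise adds only a constant to the cost in~\eqref{eq:task}, so the optimal input is:
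\begin{align} \label{eq:ustar}
 \bu^* = (I + \G^\top \G)^{-1} \G^\top \br, \qquad \|\bu^*\| \le \|\br\|/2.
\end{align}
The suboptimality gap of an input $\uh$ is its excess cost:
\begin{align} \label{eq:gap}
 \Gap(\uh) = \|\uh - \bu^*\|^2 + \|\G(\uh - \bu^*)\|^2.
\end{align}

Fix $\gamma \ge 1$ and $\sigma > 0$, known to the designer. Let $\mathcal{S}$ be the set of all systems~\eqref{eq:sys}, of any order, such that:
\begin{align*}
 \|\Ge\| \le \gamma, \qquad \mathrm{Cov}(\bv^{(i)}) \preceq \sigma^2 I.
\end{align*}
The noise may be correlated across time and outputs in an unknown way. A \emph{design} is a measurable map $\uh(D,\br)$, where any internal randomness is regarded as part of $D$. Its risk is:
\begin{align*}
 \Risk(\uh) = \sup_{\mathcal{S}} \sup_{\|\br\| \le 1} \E\left[ \Gap(\uh(D,\br)) \right].
\end{align*}
Our lower and upper bounds are expressed, respectively, through:
\begin{align*}
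 \delta = \frac{\sigma^2}{N} \quad \text{and} \quad \bar\delta = \frac{\kappa\lambda}{N},
\end{align*}
where $\kappa = 2\gamma^2 + \sigma^2$ and $\lambda = \sum_{k=0}^{T-1} (\Te - k)^{-1}$. We always have $1/2 \le \lambda \le 1 + \ln T$, hence $\kappa\lambda \ge 1$, and $\lambda \le 1$ if $\Te = 2T$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend at most on $\gamma$.

A \emph{direct} design is subject to no structural restriction. We compare with it the following three classes.

\emph{Indirect designs} apply~\eqref{eq:ustar} with $\G$ replaced by a matrix $\Gh(D)$. The estimator is arbitrary. It may use any order selection or regularization, and the model need not be causal or time-invariant.\footnote{The model may not depend on $\br$. Otherwise the distinction would be empty, since every input of norm at most $\|\br\|/2$ is the certainty-equivalent input of some matrix of rank at most one.}

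\emph{Convex designs} return the input part of:
\begin{align} \label{eq:convex}
 (\uh, \widehat{\by}) = \arg\min_{\bu,\by}~ F(\bu,\by) + h_D(\bu,\by).
\end{align}
Here $h_D$ is any proper convex function, possibly taking the value $+\infty$, for which the minimum is attained. It depends arbitrarily on $D$, but not on $\br$. This class contains:
\begin{itemize}
\item indirect designs, with $h_D$ the indicator of $\{\by = \Gh\bu\}$;
\item the direct design of~\cite{KP}, with $h_D$ the indicator of the subspace $\{(U\bz, YU^\dagger U\bz) : \bz \in \real^N\}$;
\item DeePC with any convex regularizer $\rho$, with $h_D(\bu,\by)$ the infimum of $\rho(\bz)$ over the combinations $\bz$ of recorded trajectories that produce $(\bu,\by)$;
\item minimization of the posterior expected cost under any prior on the system, with $h_D$ the indicator of $\{\by = \E[\G|D]\bu\}$ plus $\mathrm{tr}\,\mathrm{Cov}(\G\bu|D)$.
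\end{itemize}

\emph{Robust designs} minimize:
\begin{align} \label{eq:robust}
 W(\bu,\br) = \|\bu\|^2 + \sup_{\pi \in \Pi_D} \E_{\Gamma \sim \pi} \|\Gamma\bu - \br\|^2,
\end{align}
where $\Pi_D$ is any nonempty set of distributions on models that depends on $D$ but not on $\br$.

Our lower bounds for these classes use only the following property.

\begin{lemma}[\bf \emph{Sensitivity to the reference}] \label{lem:sens}
For every dataset and all $\|\br\|, \|\br'\| \le 1$, the distance $\|\uh(D,\br) - \uh(D,\br')\|$ is at most $\frac12 \|\br - \br'\|$ for a convex design, and at most $2\|\br - \br'\|^{1/2}$ for a robust design. \oprocend
\end{lemma}
\medskip
\noindent
The proof is in Appendix~\ref{app:sens}.

\subsection{Direct data-driven control}
By~\eqref{eq:ustar}, the optimal input depends on the system only through $\G^\top\br$ and $\G^\top\G$, whose dimensions do not involve $p$. We access these quantities through input-output correlations. For a batch of $M$ experiments and $0 \le k < T$, let:
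\begin{align} \label{eq:corr}
 \widehat{G}_k = \frac{1}{M(\Te-k)} \sum_{i=1}^{M} \sum_{t=0}^{\Te-k-1} y^{(i)}_{t+k+1} u^{(i)\top}_t.
\end{align}
Let $\Gh$ be the lower block-triangular Toeplitz matrix of these correlations, and let $\Er = \Gh - \G$.

\begin{lemma}[\bf \emph{Correlation errors}] \label{lem:corr}
Let $\beta = \kappa\lambda/M$. For every system in $\mathcal{S}$ and all fixed $\bu \in \real^{mT}$, $\bz \in \real^{pT}$, we have $\E[\Er] = 0$ and:
\begin{align*}
 &\textit{(i)} && \E\|\Er\bu\|^2 \le p\beta\|\bu\|^2, \\
 &\textit{(ii)} && \E\|\Er^\top\bz\|^2 \le m\beta\|\bz\|^2, \\
 &\textit{(iii)} && \E\|\G^\top\Er\bu\|^2 \le \gamma^2 m\beta\|\bu\|^2, \\
 &\textit{(iv)} && \E\|\Er^\top\Er\bu\|^2 \lesssim (m+p)p\beta^2\|\bu\|^2,
\end{align*}
where (iv) assumes $(m+p)\beta \le 1$. \oprocend
\end{lemma}
\medskip
\noindent
The proof is in Appendix~\ref{app:corr}. The prediction error in (i) grows with $p$, but the errors in (ii) and (iii), which are the ones that enter the gradient of the cost, do not. The number of outputs enters the gradient only through the quadratic term (iv). If its two factors come from independent batches, then (i) and (ii) replace $(m+p)p$ by $mp$.

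This suggests the following design. Set $\eta = 1/(1+\gamma^2)$, $\ell = \lceil 6/\eta \rceil$ and:
\begin{align*}
 \psi(M) = m\,\frac{\kappa\lambda}{M} + mp \left( \frac{\kappa\lambda}{M} \right)^2.
\end{align*}
Start from $\bu = 0$. Go through the powers of two $M$ that satisfy $\psi(M) \le \eta/4$ and $M \le N/(4\ell)$, in increasing order. For each of them, repeat $\ell$ times the update:
\begin{align} \label{eq:update}
 \bu \leftarrow \bu - \eta \left( \bu + \Gh_1^\top (\Gh_2 \bu - \br) \right),
\end{align}
where $\Gh_1$ and $\Gh_2$ are computed each time from two unused batches of size $M$. Let $\uh_{\rm direct}$ be the final iterate. The procedure uses at most $N$ experiments. Its output has the form $K(D)\br$, so, like a model, its gain can be computed before the reference is known.

\begin{theorem}[\bf \emph{Minimax rate of direct control}] \label{thm:direct}
For all $m,p,N,T$ and $T \le \Te \le 2T$:

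(i) $\Risk(\uh_{\rm direct}) \lesssim \min\{1,\, m\bar\delta + mp\bar\delta^2\}$.

(ii) Every design has $\Risk(\uh) \gtrsim \min\{1,\, m\delta + mp\delta^2\}$, even if the reference is a single set point known in advance. \oprocend
\end{theorem}
\medskip
\noindent
The proof is in Appendix~\ref{app:direct}. The lower bound uses white output noise and transfer functions of degree at most two. Prior knowledge that the transfer function has low order therefore does not improve the worst-case rate.

\subsection{Indirect data-driven control}
Certainty equivalence with the estimate~\eqref{eq:corr} incurs the quadratic term in Lemma~\ref{lem:corr}(iv). One might hope to remove it with a better estimator or a suitable regularizer. The next theorem shows that this is impossible.

\begin{theorem}[\bf \emph{Minimax rate of indirect control}] \label{thm:indirect}
For all $m,p,N,T$ and $T \le \Te \le 2T$:

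(i) The indirect design based on~\eqref{eq:corr} with $M = N$ has $\Risk(\uh) \lesssim \min\{1,\, m\bar\delta + p^2\bar\delta^2\}$.

(ii) Every convex design, and in particular every indirect design, has $\Risk(\uh) \gtrsim \min\{1,\, m\delta + p^2\delta^2\}$. \oprocend
\end{theorem}
\medskip
\noindent
The proof is in Appendix~\ref{app:indirect}. To see the idea of (ii), take two all-pass systems with impulse responses $\bg$ and $\bg'$ that the data cannot distinguish. The first needs an impulse of size $1/2$ to track $\bg$, and the second needs one of size $-1/2$ to track $-\bg'$. By Lemma~\ref{lem:sens}, the inputs that a convex design assigns to these two references differ by at most $\|\bg + \bg'\|/2$. This is close to the required value $1$ only if $\bg$ is close to $\bg'$. A convex design can thus be accurate only when the data identify the system.

This argument uses time-varying references. The next result shows that the threshold linear in $p$ is also present for set points and for robust designs. It applies to any given dynamics, once the orientation of the outputs is unknown.

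\begin{theorem}[\bf \emph{Identification barrier}] \label{thm:barrier}
Fix a system with $\bv^{(i)} \sim \mathcal{N}(0,\sigma^2 I)$ and a reference with $\|\br\| = 1$.

(i) Let $p \ge 2$ and $\br = \mathbf{1} \otimes y_{\rm ref}$. Replace $C$ by $OC$ and $y_{\rm ref}$ by $\pm O y_{\rm ref}$, with a uniformly random orthogonal matrix $O$ and an independent uniform sign. Suppose that $\|\uh(D,\br_1) - \uh(D,\br_2)\| \le \mu(\|\br_1 - \br_2\|)$ for all $D$ and all unit references, where $\mu$ is concave and nondecreasing. Then:
\begin{align*}
 \E[\Gap(\uh)] \ge \Gap(0) - 2\|\G^\top\br\|\, \mu\left( \frac{\|\Ge\|_F}{\sqrt{(p-1)\delta}} \right).
\end{align*}

(ii) Let $\Te = T$ and $pT \ge 2$. Without any randomization of the system or reference, the direct design of~\cite{KP} satisfies:
\begin{align*}
 \E[\Gap(\uh)] \ge \Gap(0) - \frac{\|\G^\top\br\| \, \|\G\|_F}{\sqrt{(pT-1)\delta}}.
\end{align*}
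\oprocend
\end{theorem}
\medskip
\noindent
The proof is in Appendix~\ref{app:barrier}. By Lemma~\ref{lem:sens}, part (i) says that convex and robust designs are, on average, essentially no better than applying no input as long as $N\|\Ge\|_F^2 \ll \sigma^2 p$.

For example, take the integrator $G_k = e_1e_1^\top/(2T)$ and $y_{\rm ref} = e_1/\sqrt{T}$, where $e_j$ denotes a standard basis vector. Then $\|\Ge\|_F \le 1$ and $1/4 \le \|\G^\top\br\| \le \|\G\| \le 1/2$, so that $\Gap(0) \ge \|\G^\top\br\|^2/(1+\|\G\|^2) \ge 1/20$. Part (i) gives:
\begin{align} \label{eq:integrator}
 \E[\Gap(\uh)] \ge \frac{1}{20} - \mu\left( \sqrt{\frac{N}{(p-1)\sigma^2}} \right).
\end{align}
A gap of $1/40$ therefore requires $N \gtrsim \sigma^2 p$ for every convex or robust design. By part (ii), it requires $N \gtrsim \sigma^2 pT$ for the direct design of~\cite{KP}.

\section{Comparison of the optimal direct \\ and indirect designs}
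Let $N_{\rm direct}(\epsilon)$ be the least $N$ for which some design has risk at most $\epsilon$. Define $N_{\rm indirect}(\epsilon)$ and $N_{\rm convex}(\epsilon)$ in the same way within those classes. For $\sigma \ge 1$ we have $\bar\delta \le 3\gamma^2\lambda\delta$, and solving the bounds of Theorems~\ref{thm:direct} and~\ref{thm:indirect} for $N$ gives our main conclusion.

\begin{corollary}[\bf \emph{Sample complexity}] \label{cor:main}
There is $\epsilon_0 > 0$, depending at most on $\gamma$, such that for $\Te = 2T$, $\sigma \ge 1$ and $0 < \epsilon \le \epsilon_0$:
\begin{align*}
 N_{\rm direct}(\epsilon) &\asymp \sigma^2 \left( m/\epsilon + \sqrt{mp/\epsilon} \right), \\
 N_{\rm indirect}(\epsilon) \asymp N_{\rm convex}(\epsilon) &\asymp \sigma^2 \left( m/\epsilon + p/\sqrt{\epsilon} \right).
\end{align*}
For $T \le \Te < 2T$, the lower bounds are unchanged and the upper bounds grow by a factor of at most $1 + \ln T$. \oprocend
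\end{corollary}
\medskip

If $p \le m$, the two sample complexities have the same order. In this case, which includes single-input single-output systems, correlation analysis followed by certainty equivalence is minimax rate-optimal among all designs at every dataset size (for $\Te = 2T$ and $\sigma \ge 1$).

If $p \gg m$, there are four regimes, shown in Table~\ref{tab}. In the second, the direct risk becomes small while the risk of every indirect design stays bounded away from zero. The ratio of the two risks peaks at order $p/m$, near $N = \sigma^2 p$. It returns to a constant in the last regime, in agreement with the large-sample optimality of certainty equivalence~\cite{WSJ}.

\begin{table}[t]
\centering
\caption{Order of the optimal risk for $p \ge m$, $\Te = 2T$, $\sigma \ge 1$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Range of $N/\sigma^2 = 1/\delta$ & Direct & Indirect or convex \\
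\midrule
below $\sqrt{mp}$ & $1$ & $1$ \\
from $\sqrt{mp}$ to $p$ & $mp\delta^2$ & $1$ \\
from $p$ to $p^2/m$ & $m\delta$ & $p^2\delta^2$ \\
above $p^2/m$ & $m\delta$ & $m\delta$ \\
\bottomrule
\end{tabular}
\end{table}

The advantage of direct control thus lies at intermediate dataset sizes, whereas for the pair of designs in~\cite{KP} it lies at large ones. Our results account for the difference. The asymptotic bias of the indirect design in~\cite{KP} is avoidable, by Theorem~\ref{thm:indirect}(i). The poor scaling of its direct design with $T$ is real, by Theorem~\ref{thm:barrier}(ii), but it is also avoidable, by Theorem~\ref{thm:direct}(i).

The savings have a price. By~\eqref{eq:integrator}, any design with risk at most $1/40$ that is $\Lambda$-Lipschitz in the reference must have $\Lambda \ge \sqrt{(p-1)\delta}/40$. For $N$ of order $\sigma^2\sqrt{mp}$ and $p \gg m$, this means $\Lambda \gtrsim (p/m)^{1/4}$, while the optimal input~\eqref{eq:ustar} has $\Lambda \le 1/2$. Below the identification threshold, a design can be accurate for each reference chosen independently of the data only by being very sensitive to some changes of the reference.

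Finally, a long prediction horizon can play the role of many outputs. Suppose that the control horizon is $\Tc \le T$, in the sense that $u_t = 0$ is imposed for $t \ge \Tc$. All definitions carry over, with $\G$ replaced by its first $m\Tc$ columns.

\begin{theorem}[\bf \emph{Short control horizon}] \label{thm:siso}
Let $m = p = 1$, $T \ge 5$, $\Te = 2T$ and $1 \le \Tc \le T$.

(i) There is a direct design that uses two experiments and has $\Risk(\uh) \lesssim \kappa^2\Tc^2/T$.

(ii) Every convex design has $\Risk(\uh) \gtrsim \min\{1, \delta^2\}$. \oprocend
\end{theorem}
\medskip
\noindent
The proof is in Appendix~\ref{app:siso}. For fixed $\gamma$, $\sigma$ and $\Tc$, every indirect design needs at least order $\sqrt{T}$ experiments to match what a direct design achieves with two.

\section{Concluding remarks}
For the tracking task~\eqref{eq:task}, the worst-case cost of passing through a model is governed by the ratio of outputs to inputs. When this ratio is large, direct control can save an unbounded factor in data, and no reference-independent convex regularization can realize that saving.

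These are minimax statements, and they do not rank designs on an individual system. The separation arises for references that the system can track to an appreciable degree, and it does not concern identification that is tailored to one reference. Three gaps remain. Our sample complexity bounds differ by a factor $1 + \ln T$ when $\Te = T$. They match for each fixed $\sigma > 0$ when $\Te = 2T$, but not uniformly as $\sigma \to 0$. For set points, and for robust designs, we prove the threshold $N \gtrsim \sigma^2 p$ but not the term $p^2\delta^2$ beyond it. We have not treated constraints, time-varying weights or receding-horizon feedback, and it would be of interest to know whether the separation persists in closed loop.

\appendix
\section{}

\subsection{Proof of Lemma~\ref{lem:sens}} \label{app:sens}
Let $\Delta$ denote the difference between quantities associated with $\br$ and $\br'$, and let $d = \|\Delta\br\| \le 2$. Optimality in~\eqref{eq:convex} means $-2(\uh, \widehat{\by} - \br) \in \partial h_D(\uh,\widehat{\by})$. Since the subdifferential is monotone:
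\begin{align*}
 \|\Delta\uh\|^2 + \|\Delta\widehat{\by}\|^2 \le \Delta\br^\top \Delta\widehat{\by} \le d^2/4 + \|\Delta\widehat{\by}\|^2,
\end{align*}
which is the first claim.

For~\eqref{eq:robust}, Minkowski's inequality shows that $\sqrt{W}$ is $1$-Lipschitz in the reference. Also $W(\uh',\br') \le W(0,\br') \le 1$. Together with strong convexity in $\bu$, this gives:
\begin{align*}
 W(\uh,\br) + \|\Delta\uh\|^2 &\le W(\uh',\br) \\ &\le W(\uh',\br') + 2d + d^2.
\end{align*}
Adding the same inequality with the references exchanged yields $\|\Delta\uh\|^2 \le 2d + d^2 \le 4d$.

\subsection{Proof of Lemma~\ref{lem:corr}} \label{app:corr}
Let $E_k = \widehat{G}_k - G_k$. It is centered because $\E[y_{t+k+1}u_t^\top] = G_k$. Given $Z_0,\ldots,Z_{T-1} \in \real^{p \times m}$, let $\mathcal{Z}$ be the block-Toeplitz matrix over the horizon $\Te$ with $Z_k/(\Te-k)$ on its $k$-th block subdiagonal for $0 \le k < T$, and zeros elsewhere. For a single experiment $(\bu,\by)$:
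\begin{align*}
 \sum_k \mathrm{tr}(Z_k^\top \widehat{G}_k) = \by^\top\mathcal{Z}\bu = \bu^\top\Ge^\top\mathcal{Z}\bu + \bv^\top\mathcal{Z}\bu.
\end{align*}
The two terms are uncorrelated, with variances at most $2\gamma^2\|\mathcal{Z}\|_F^2$ and $\sigma^2\|\mathcal{Z}\|_F^2$. Averaging over the batch, we get:
\begin{align} \label{eq:var}
 \mathrm{Var}\Big( \sum_k \mathrm{tr}(Z_k^\top E_k) \Big) \le \frac{\kappa}{M} \sum_k \frac{\|Z_k\|_F^2}{\Te-k}.
\end{align}
Let $S$ be the $T \times T$ down-shift, so that $\Er = \sum_k S^k \otimes E_k$. Applying~\eqref{eq:var} to each coordinate of a vector-valued linear map $\mathcal{L}$ gives:
\begin{align} \label{eq:lin}
 \E\|\mathcal{L}(\Er)\|^2 \le \beta \max_k \sum_{a=1}^p \sum_{j=1}^m \|\mathcal{L}(S^k \otimes e_a e_j^\top)\|^2.
\end{align}

\emph{Claims (i)--(iii).} Write $\bu^j, \bz^a \in \real^T$ for the scalar channels of $\bu$ and $\bz$. The summands in~\eqref{eq:lin} are $\|S^k\bu^j\|^2$ for (i) and $\|(S^k)^\top\bz^a\|^2$ for (ii), and both claims follow. For (iii), let $\G_{al}$ be the scalar Toeplitz matrix from input $l$ to output $a$, and let $J$ reverse time. Then $\G_{al}^\top = J\G_{al}J$, so the double sum equals:
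\begin{align*}
 \sum_{a,j,l} \|\G_{al}^\top S^k \bu^j\|^2 &= \sum_{j,l} \sum_a \|\G_{al} J S^k \bu^j\|^2 \\
 &= \sum_{j,l} \|\G ( JS^k\bu^j \otimes e_l )\|^2 \le m\gamma^2\|\bu\|^2.
\end{align*}

\emph{Claim (iv).} We use hypercontractivity~\cite[Ch.~5]{Janson}: a polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_{L^k} \le (k-1)\|X\|_{L^2}$ for all $k \ge 2$.

Fix $\omega$ and let $\widetilde{E}(\omega) = \sum_k E_k e^{-\ii k\omega}$. For complex unit vectors $a$ and $b$, the variable $\mathrm{Re}\,a^*\widetilde{E}(\omega)b$ is an average of $M$ i.i.d.\ centered Gaussian polynomials of degree two. Each has variance at most $\kappa\lambda$ by~\eqref{eq:var}, and hence sub-exponential norm $\lesssim \sqrt{\kappa\lambda}$. By Bernstein's inequality~\cite[Sec.~2.8]{Versh}, for every $x>0$:
\begin{align*}
 |\mathrm{Re}\,a^*\widetilde{E}(\omega)b| \lesssim \sqrt{\kappa\lambda}\left( \sqrt{x/M} + x/M \right)
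\end{align*}
with probability at least $1 - 2e^{-x}$. The norm $\|\widetilde{E}(\omega)\|$ is at most twice the maximum of this variable over $1/4$-nets of the two spheres, which contain at most $9^{2(m+p)}$ pairs. The assumption and $\kappa\lambda \ge 1$ imply $m + p \le M$. A union bound and integration of the tail therefore give:
\begin{align*}
 \big( \E\|\widetilde{E}(\omega)\|^4 \big)^{1/2} \lesssim (m+p)\beta.
\end{align*}
Let $\widetilde{z}(\omega)$ be the Fourier transform of the finite sequence $\bz = \Er\bu$. Its real coordinates are Gaussian polynomials of degree two, so $(\E\|\widetilde{z}(\omega)\|^4)^{1/2} \le 9\,\E\|\widetilde{z}(\omega)\|^2$ by Minkowski's inequality and hypercontractivity. The blocks of $\Er^\top\bz$ are Fourier coefficients of $\widetilde{E}^*\widetilde{z}$. By the Bessel and Cauchy--Schwarz inequalities and Parseval's identity:
\begin{align*}
 \E\|\Er^\top\bz\|^2 &\le \int_0^{2\pi} \E\left[ \|\widetilde{E}(\omega)\|^2 \|\widetilde{z}(\omega)\|^2 \right] \frac{d\omega}{2\pi} \\
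 &\lesssim (m+p)\beta\, \E\|\bz\|^2.
\end{align*}
Claim (iv) now follows from (i).

\subsection{Proof of Theorem~\ref{thm:direct}} \label{app:direct}
\emph{Upper bound.} Let $\|\br\| \le 1$. The update~\eqref{eq:update} maps the error $\bu - \bu^*$ to $(I - \eta(I + \G^\top\G))(\bu - \bu^*) - \eta\mathbf{n}$. The matrix here has norm at most $1 - \eta$, and:
\begin{align*}
 \mathbf{n} = \Er_1^\top(\G\bu - \br) + \G^\top\Er_2\bu + \Er_1^\top\Er_2\bu.
\end{align*}
Given $\bu$, the three terms are centered and uncorrelated, because the batches are fresh and independent. Lemma~\ref{lem:corr}(i)--(iii) and $\|\bu\|^2 \le 2\|\bu - \bu^*\|^2 + 1/2$ give:
\begin{align*}
 \E\left[ \|\mathbf{n}\|^2 \,|\, \bu \right] &\le m\beta\|\G\bu - \br\|^2 + (\gamma^2 m\beta + mp\beta^2)\|\bu\|^2 \\
 &\le \psi(M)\left( 3\gamma^2\|\bu\|^2 + 2 \right) \\
 &\le 6\gamma^2\psi(M)\left( \|\bu - \bu^*\|^2 + 1 \right).
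\end{align*}
Let $a = \E\|\bu - \bu^*\|^2$. Since $\eta^2\gamma^2 \le 1/4$ and $\psi(M) \le \eta/4$, one update changes $a$ to at most:
\begin{align*}
 (1-\eta)a + 2\psi(M)(a+1) \le (1 - \eta/2)a + 2\psi(M).
\end{align*}
The $\ell$ updates with batch size $M$ thus change $a$ to at most $a/8 + 4\psi(M)/\eta$.

We claim that $a \le 8\psi(M)/\eta$ after these updates. Before them, $a \le 8\psi(M/2)/\eta$. For the first batch size this holds because $a \le 1/4$ and $\psi(M/2) > \eta/4$, and for later ones it holds by induction. The claim follows from $\psi(M/2) \le 4\psi(M)$.

Let $M_1$ be the largest number $2^j$, $j \in \mathbb{Z}$, not exceeding $N/(4\ell)$. The final error satisfies $a \le \min\{2, 8\psi(M_1)/\eta\}$. This is also true if no update is made, since then $a \le 1/4$ and $\psi(M_1) > \eta/4$. As $\psi(M_1) \le 64\ell^2\psi(N)$ and $\E[\Gap] \le (1+\gamma^2)a$, part (i) follows.

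\emph{Tools for the lower bounds.} All our hard instances have white noise $\bv^{(i)} \sim \mathcal{N}(0,\sigma^2I)$. To realize it in the form~\eqref{eq:sys}, append to a noiseless system $p$ states $x'_{t+1} = w'_t \sim \mathcal{N}(0,\sigma^2I)$ and add them to the output.\footnote{The risk lower bounds also hold over the controllable and observable systems in $\mathcal{S}$, as assumed in~\cite{KP}. Each instance is a limit of such systems: perturb $(A,B,C)$, and rescale $B$ and $\Omega_{\rm w}$ to stay in $\mathcal{S}$. The data densities and the gaps converge pointwise, so Fatou's lemma applies.} The Kullback--Leibler divergence between the laws of $D$ under two such systems is:
\begin{align} \label{eq:KL}
 \KL = \|\Ge - \Ge'\|_F^2/(2\delta).
\end{align}
We use Assouad's lemma in the following form~\cite[Ch.~2]{Tsy}. Let $\theta$ be uniform on $\{\pm1\}^d$, and suppose that changing one sign changes the law of $D$ by a divergence of at most $1/2$. Then every randomized estimator errs on each coordinate with probability at least $1/4$.

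\emph{Reduction to a static problem.} Take the integrators $G_k = \Theta/(2T)$ with $\Theta \in \real^{p \times m}$, and the set point $\br = T^{-1/2}\mathbf{1} \otimes e_1$. Then $\G = H \otimes \Theta$ and $\Ge = H_{\rm e} \otimes \Theta$, where $H$ and $H_{\rm e}$ have entries $1/(2T)$ on and below the diagonal. Since $\|H_{\rm e}\|_F \le 1$, the system is in $\mathcal{S}$ whenever $\|\Theta\| \le 1$.

Let $s = \|H\|$. Row and column sums give $s \le 1/2$, and $s \ge \mathbf{1}^\top H\mathbf{1}/T \ge 1/4$. Let $H\zeta = s\xi$, with nonnegative unit singular vectors. Then $\|\xi\|_\infty \le 2/\sqrt{T}$, and $1 \le \|\xi\|_\infty \mathbf{1}^\top\xi$ gives $\chi := \mathbf{1}^\top\xi/\sqrt{T} \ge 1/2$. By~\eqref{eq:ustar}:
\begin{align*}
 z := (\zeta^\top \otimes I)\bu^* = \chi s (I + s^2\Theta^\top\Theta)^{-1}\Theta^\top e_1.
\end{align*}
With $\widehat{z} = (\zeta^\top \otimes I)\uh$, we have $\Gap(\uh) \ge \|\widehat{z} - z\|^2$.

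\emph{The term $m\delta$.} Let $\Theta = \alpha e_1\theta^\top$, with $\theta \in \{\pm1\}^m$ and $\alpha^2 = \min\{\delta/4, 1/m\}$. Then $z = \chi s\alpha\theta/(1 + s^2m\alpha^2)$, and~\eqref{eq:KL} is at most $1/2$ for neighboring $\theta$. Assouad's lemma, applied to the signs of $\widehat{z}$, gives $\Risk \gtrsim m\alpha^2 \gtrsim \min\{1, m\delta\}$. This proves (ii) for $p = 1$.

\emph{The term $mp\delta^2$.} Let $p \ge 2$. For $b \in \real^m$ with $\|b\|^2 \le 2$, take:
\begin{align*}
 \Theta = \begin{bmatrix} e_1^\top/2 \\ f b^\top \end{bmatrix}, \quad f \sim \mathcal{N}(0,\tau^2 I_{p-1}), \quad \tau^2 = \frac{1}{64(p-1)}.
\end{align*}
Let $P_b$ be the law of $D$ averaged over $f$. The first output does not depend on $b$ or $f$. Given the inputs, the records of the other $p-1$ outputs are independent, centered Gaussian vectors with covariance $\Sigma_b = \sigma^2I + \tau^2\phi_b\phi_b^\top$, where $\phi_b$ stacks the vectors $(H_{\rm e} \otimes b^\top)\bu^{(i)}$.

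With $\Delta = \Sigma_b - \Sigma_{b'}$, the symmetrized divergence between two such Gaussians is:
\begin{align*}
 \tfrac12\mathrm{tr}(\Sigma_b^{-1}\Delta\Sigma_{b'}^{-1}\Delta) \le \frac{\|\Delta\|_F^2}{2\sigma^4} \le \frac{\tau^4\|\phi_{b-b'}\|^2\|\phi_{b+b'}\|^2}{2\sigma^4}.
\end{align*}
The vector $\phi_b$ is centered Gaussian with $\E\|\phi_b\|^2 \le N\|b\|^2$, so $\E\|\phi_b\|^4 \le 3N^2\|b\|^4$. Summing over outputs and applying the Cauchy--Schwarz inequality, we obtain:
\begin{align} \label{eq:mixKL}
 \KL(P_b \| P_{b'}) \le \frac{\|b-b'\|^2\|b+b'\|^2}{64(p-1)\delta^2}.
\end{align}

There is an absolute constant $c_0 > 0$ such that the event $\mathcal{A} = \{c_0 \le \|f\|^2 \le 1/4\}$ has probability at least $7/8$. This follows from Markov's inequality and the chi-square bound $\mathbb{P}\{64\|f\|^2 \le x\} \le \sqrt{ex}$. On $\mathcal{A}$ we have $\|\Theta\| \le 1$, so $\Risk \ge \E[1_{\mathcal{A}}\|\widehat{z} - z\|^2]$. Set $\alpha^2 = \min\{(p-1)\delta^2, 1/m\}$.

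If $m \ge 2$, take $b = (1, \alpha\theta)$ with $\theta \in \{\pm1\}^{m-1}$. Then~\eqref{eq:mixKL} is at most $1/2$ for neighbors. With $V = I + s^2e_1e_1^\top/4$, the Sherman--Morrison formula gives:
\begin{align*}
 z_{j+1} = -\frac{\chi s^3\|f\|^2\,\alpha\theta_j}{2(1 + s^2/4)(1 + s^2\|f\|^2\, b^\top V^{-1}b)}.
\end{align*}
Thus $z_{j+1}$ has the sign of $-\theta_j$, and $|z_{j+1}| \gtrsim \alpha$ on $\mathcal{A}$. With probability at least $1/4 - 1/8$, the event $\mathcal{A}$ holds and $\widehat{z}_{j+1}$ does not have this sign. Hence $\Risk \gtrsim (m-1)\alpha^2$.

If $m = 1$, take $b \in \{0, \sqrt{\alpha}\}$, so that~\eqref{eq:mixKL} is again at most $1/2$. Now $z = \chi s/(2 + s^2/2 + 2s^2\|f\|^2b^2)$. It equals a constant $z_0$ when $b = 0$. When $b = \sqrt{\alpha}$, it is at most $z_0 - c\alpha$ on $\mathcal{A}$, for an absolute $c > 0$. With probability at least $1/8$, the event $\mathcal{A}$ holds and the test that compares $\widehat{z}$ with $z_0 - c\alpha/2$ errs. Hence $\Risk \gtrsim \alpha^2$.

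In both cases $\Risk \gtrsim \min\{1, mp\delta^2\}$, which completes the proof of (ii).

\subsection{Proof of Theorem~\ref{thm:indirect}} \label{app:indirect}
\emph{Upper bound.} Both $\uh$ and $\bu^*$ have norm at most $1/2$, so $\Risk \le 1 + \gamma^2$. We may therefore assume $(m+p)\bar\delta \le 1$. Let $\bz = \br - \G\bu^*$, so that $\|\bz\| \le 1$ and $\bu^* = \G^\top\bz$. Then:
\begin{align*}
 (I + \Gh^\top\Gh)(\uh - \bu^*) &= \Gh^\top(\bz - \Er\bu^*) - \G^\top\bz \\
 &= \Er^\top\bz - \G^\top\Er\bu^* - \Er^\top\Er\bu^*.
\end{align*}
Since $I + \Gh^\top\Gh \succeq I$, Lemma~\ref{lem:corr} gives $\E\|\uh - \bu^*\|^2 \lesssim m\bar\delta + (m+p)p\bar\delta^2 \le 2m\bar\delta + p^2\bar\delta^2$, which proves (i).

\emph{Lower bound.} We show that every convex design satisfies:
\begin{align} \label{eq:goal}
 \Risk \gtrsim \min\{1, p\delta\}^2 \quad \text{if } p \ge 2 \text{ or } T \ge 5.
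\end{align}
Together with Theorem~\ref{thm:direct}(ii), which already covers $p = 1$, this proves (ii).

\emph{Step 1: a family of almost all-pass systems.} Let $q$ be the largest odd integer with $2q - 1 \le T$, so that $T \le 4q$. Let $\alpha^2 = \min\{1,p\delta\}/192$. The scaled Fej\'er kernel
\begin{align*}
 \varphi(\omega) = \frac1q \sum_{|k|<q} \left( 1 - \frac{|k|}{q} \right) e^{\ii k\omega}
\end{align*}
is nonnegative, and its translates by $2\pi l/q$, $l \in \mathbb{Z}_q$, sum to one.

Consider vectors $z_l \in \mathbb{C}^p$, $l \in \mathbb{Z}_q$, with $z_{-l} = \overline{z_l}$ and purely imaginary first entries. They have $d = (p-1)q + (q-1)/2$ free real coordinates, and $d \ge pq/3$ under the condition in~\eqref{eq:goal}. For $\theta \in \{\pm1\}^d$, set these coordinates to $\alpha\theta_j/\sqrt{2p}$, so that $\|z_l\| \le \alpha$. Define:
\begin{align*}
 \phi_\theta(\omega) &= \sum_l z_l\, \varphi(\omega - 2\pi l/q), \\
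 \widetilde{g}_\theta(\omega) &= e^{-\ii(q-1)\omega}\, \frac{e_1 + \phi_\theta(\omega)}{\sqrt{1+\alpha^2}}.
\end{align*}
Then $\widetilde{g}_\theta$ is the transfer function of a real impulse response $\bg_\theta \in \real^{pT}$ supported on the lags $0,\ldots,2q-2$. We have $\|\phi_\theta(\omega)\| \le \alpha$, and the first entry of $\phi_\theta(\omega)$ is imaginary. Hence:
\begin{align} \label{eq:allpass}
 1 - \alpha^2 \le \|\widetilde{g}_\theta(\omega)\|^2 = \frac{1 + \|\phi_\theta(\omega)\|^2}{1+\alpha^2} \le 1.
\end{align}
Let the first input act through $\bg_\theta$, let the other inputs have no effect, and let the noise be white. By~\eqref{eq:allpass}, this system belongs to $\mathcal{S}$ and $\|\bg_\theta\| \le 1$.

\emph{Step 2: the data do not identify the system.} For $|k| \le q$, the $k$-th Fourier coefficient of $\phi_\theta$ is $(1 - |k|/q)c_k$, where $c_k = q^{-1}\sum_l z_l e^{-2\pi\ii kl/q}$ has period $q$. Pairing $k$ with $k - q$ gives $\|c_k\|^2$ the total weight $(1-k/q)^2 + (k/q)^2 \in [1/2,1]$, for $0 \le k < q$. Moreover $\sum_{k=0}^{q-1}\|c_k\|^2 = q^{-1}\sum_l\|z_l\|^2$.

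We apply these facts to $\phi_\theta - \phi_{\theta'}$. Each differing sign contributes $2\alpha^2/p$ or $4\alpha^2/p$ to $\sum_l\|z_l - z_l'\|^2$. With $d_{\rm H}$ the Hamming distance between $\theta$ and $\theta'$, we obtain:
\begin{align} \label{eq:hamming}
 \frac{\alpha^2}{2pq}\, d_{\rm H} \le \|\bg_\theta - \bg_{\theta'}\|^2 \le \frac{4\alpha^2}{pq}\, d_{\rm H}.
\end{align}
Since $\|\Ge - \Ge'\|_F^2 \le \Te\|\bg_\theta - \bg_{\theta'}\|^2$ and $\Te \le 8q$, the divergence~\eqref{eq:KL} between neighbors is at most $16\alpha^2/(p\delta) \le 1/2$.

Draw $\theta$ uniformly, generate $D$, and draw an independent $\theta'$ from the posterior given $D$. Write $\bg = \bg_\theta$ and $\bg' = \bg_{\theta'}$. As $\theta'$ is a randomized estimator of $\theta$, Assouad's lemma gives $\E[d_{\rm H}] \ge d/4 \ge pq/12$. By~\eqref{eq:hamming}:
\begin{align} \label{eq:spread}
 \E\|\bg - \bg'\|^2 \ge \alpha^2/24.
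\end{align}

\emph{Step 3: the optimal input.} For the system $\bg$, take the reference $\br = \bg = \G e_1$. Let $X = I - \G^\top\G$, so that $0 \preceq X \preceq I$ and $e_1^\top Xe_1 = 1 - \|\bg\|^2$. The whole impulse response lies within the horizon. The nonzero entries of $Xe_1$ are therefore Fourier coefficients of $1 - \|\widetilde{g}_\theta\|^2$ at distinct lags, and~\eqref{eq:allpass} gives $\|Xe_1\| \le \alpha^2$.

By~\eqref{eq:ustar}, $\bu^* = (2I - X)^{-1}(I - X)e_1$. The inequality $(1-x)/(2-x) \ge 1/2 - x/4 - x^2/4$ on $[0,1]$ then yields:
\begin{align} \label{eq:first}
 e_1^\top\bu^* \ge (1 + \|\bg\|^2 - \alpha^4)/4.
\end{align}
For the reference $-\bg$, the optimal input is $-\bu^*$.

\emph{Step 4: comparison of two references.} Let:
\begin{align*}
 I_0 = \E\left[ e_1^\top\uh(D,\bg) - e_1^\top\uh(D,-\bg') \right].
\end{align*}
For each system in $\mathcal{S}$ and each reference of norm at most one, $\E\|\uh - \bu^*\| \le \sqrt{\Risk}$. The pairs $(D,\bg)$ and $(D,\bg')$ have the same law, so~\eqref{eq:first} applies to both terms:
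\begin{align*}
 I_0 \ge \tfrac12 + \tfrac12\E\|\bg\|^2 - \tfrac12\alpha^4 - 2\sqrt{\Risk}.
\end{align*}
On the other hand, Lemma~\ref{lem:sens}, the inequality $x/2 \le 1/2 + x^2/8$ and the parallelogram law give:
\begin{align*}
 I_0 \le \tfrac12\E\|\bg + \bg'\| \le \tfrac12 + \tfrac12\E\|\bg\|^2 - \tfrac18\E\|\bg - \bg'\|^2.
\end{align*}
Combining the two bounds with~\eqref{eq:spread} and $\alpha^2 \le 1/192$:
\begin{align*}
 2\sqrt{\Risk} \ge \frac{\alpha^2}{192} - \frac{\alpha^4}{2} \ge \frac{\alpha^2}{384},
\end{align*}
which proves~\eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:barrier}} \label{app:barrier}
Let $\pi$ be the uniform law on the unit sphere of $\real^p$. We use the transportation inequality
\begin{align} \label{eq:T1}
 W_1(\nu,\pi) \le \sqrt{2\,\KL(\nu\|\pi)/(p-1)}
\end{align}
for every law $\nu$ on the sphere, where $W_1$ is the least expected Euclidean distance over all couplings. It follows from the logarithmic Sobolev inequality on the sphere~\cite[Ch.~5]{BGL} and the theorem of Bobkov and G\"otze~\cite{BG}.

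\emph{(i)} Let $\mathbf{b} = \G^\top\br$ for the original system. The randomization preserves $\G^\top\G$ and $\Gap(0)$, and turns $\mathbf{b}$ into $\pm\mathbf{b}$. Expanding the cost gives $\Gap(\uh) \ge \Gap(0) \mp 2\mathbf{b}^\top\uh$. The new reference is $\pm\br_c$, where $\br_c = T^{-1/2}\mathbf{1} \otimes c$ and $c = \sqrt{T}\,Oy_{\rm ref} \sim \pi$. Averaging over the sign, we get $\E[\Gap(\uh)] \ge \Gap(0) - 2\,\E[f_D(c)]$, with:
\begin{align*}
 f_D(c) = \tfrac12\mathbf{b}^\top\left( \uh(D,\br_c) - \uh(D,-\br_c) \right).
\end{align*}
For each $D$, this function is odd, so its integral against $\pi$ vanishes. It also satisfies $|f_D(c) - f_D(c')| \le \|\mathbf{b}\|\,\mu(\|c - c'\|)$.

Let $\pi_D$ be the law of $c$ given $D$. Coupling $\pi_D$ optimally with $\pi$, and using~\eqref{eq:T1} and Jensen's inequality:
\begin{align*}
 \E[f_D(c)] \le \|\mathbf{b}\|\, \mu\left( \sqrt{2\,\E[\KL(\pi_D\|\pi)]/(p-1)} \right).
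\end{align*}
The expected divergence is the mutual information between $c$ and $D$, which is at most that between $O$ and $D$. The latter is at most the average divergence between the law of $D$ given $O$ and its law under the system with $\Ge = 0$. By~\eqref{eq:KL}, this equals $\|\Ge\|_F^2/(2\delta)$, which proves (i).

\emph{(ii)} Regard $\G$ as a system with horizon one, $mT$ inputs and $pT$ outputs, for which every reference is a set point. The design of~\cite{KP} is convex, so (i) applies with $\mu(x) = x/2$ and $pT$ in place of $p$. The design is linear in $\br$, and its output is unchanged when $(Y,\br)$ is replaced by $(OY,O\br)$ for an orthogonal $O \in \real^{pT \times pT}$. The randomization in (i) therefore does not alter its expected gap.

\subsection{Proof of Theorem~\ref{thm:siso}} \label{app:siso}
\emph{(i)} Compute~\eqref{eq:corr} separately from the two experiments, and let $\Gh_1, \Gh_2 \in \real^{T \times \Tc}$ be the resulting matrices. Let $P$ be the symmetric positive semidefinite matrix nearest to $\Gh_1^\top\Gh_2$ in Frobenius norm, and set $\uh = (I + P)^{-1}\Gh_1^\top\br$. Then $(I+P)(\uh - \bu^*) = \Er_1^\top\br - (P - \G^\top\G)\bu^*$. Since the projection is nonexpansive:
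\begin{align*}
 \|\uh - \bu^*\| \le \|\Er_1^\top\br\| + \tfrac12\|\Gh_1^\top\Gh_2 - \G^\top\G\|_F.
\end{align*}
Let $\bg$ be the first column of $\G$, and let $\varepsilon_1, \varepsilon_2 \in \real^T$ be the errors in its two estimates. They are independent and centered, with covariance at most $(\kappa/T)I$ by~\eqref{eq:var}. Each entry of $\Er_1^\top\br$ thus has second moment at most $\kappa/T$. Each entry of $\Gh_1^\top\Gh_2 - \G^\top\G$ has the form $\varepsilon_1^\top Z\bg + \bg^\top Z\varepsilon_2 + \varepsilon_1^\top Z\varepsilon_2$, with $Z = (S^j)^\top S^k$. Its second moment is at most $(2\gamma^2\kappa + \kappa^2)/T \le 2\kappa^2/T$. Summing over the entries proves (i).

\emph{(ii)} Lemma~\ref{lem:sens} and the proof of~\eqref{eq:goal} hold verbatim when $\G$ is replaced by its first $\Tc$ columns. Indeed, we still have $\bg = \G e_1$ and $0 \preceq X \preceq I$, and $Xe_1$ only loses entries. The claim is~\eqref{eq:goal} with $p = 1$ and $T \ge 5$.

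\end{document}
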